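\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Sharp Threshold for Preconditioning with\\ Plain Random Fourier Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Avron, Clarkson and Woodruff proposed random features as preconditioners for kernel ridge regression. They tied the number of features to the statistical dimension $s_\lambda$, but their proof does not cover the combination used in most of their experiments: the Gaussian kernel with plain random Fourier features. For that combination the known bound is about $N=n/\lambda$ features, where $n$ is the number of points and $\lambda$ the ridge parameter. This bound is tight in the worst case.

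We determine the number of features required by \emph{every} dataset, in every dimension, up to a factor $1+o(1)$ in the exponent. When the diameter of the data is $o(\sqrt{\ln N})$ bandwidths, the answer is $(1+s_\lambda)N^{o(1)}$. Thus the unmodified features of Rahimi and Recht nearly match leverage score sampling. The condition on the diameter is sharp: in dimension $o(\ln N)$ and at radius $\sqrt{r\ln N}$, the worst case requires $N^{\theta(r)+o(1)}$ features, for an explicit $\theta(r)\in(0,1)$. We also analyze the use of a larger ridge parameter inside the preconditioner, which Avron et al.\ left open. At small diameter and with $s$ features, the value $\lambda(1+s_\lambda/s)$ is optimal up to a factor $N^{o(1)}$ in the condition number.
\end{abstract}

\section{Introduction}

Given points $x_1,\dots,x_n\in\R^d$, responses $y\in\R^n$ and a parameter $\lambda>0$, \emph{kernel ridge regression} (KRR) is trained by solving
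\begin{equation}\label{eq:krr}
(K+\lambda I)c=y,\qquad K_{jl}=k(x_j,x_l).
\end{equation}
We consider the Gaussian kernel and measure distances in bandwidths, so that $k(x,x')=e^{-\|x-x'\|^2/2}$.

The \emph{random Fourier features} of Rahimi and Recht~\cite{RR07} form the $n\times s$ matrix
\begin{equation}\label{eq:rff}
Z_{jl}=\sqrt{2/s}\,\cos(w_l^\T x_j+\xi_l),\qquad w_l\sim\mathcal N(0,I_d),\quad \xi_l\sim\mathrm{Unif}[0,2\pi],
\end{equation}
with all draws independent. We call these features \emph{plain}, to distinguish them from reweighted variants. They satisfy $\E ZZ^\T=K$. Avron, Clarkson and Woodruff~\cite{ACW17} solve~\eqref{eq:krr} by preconditioned conjugate gradients (PCG) with the preconditioner $ZZ^\T+\lambda I$; see also~\cite{COCF16}. Convergence is fast when
\begin{equation}\label{eq:spec}
(1-\epsilon)(K+\lambda I)\preceq ZZ^\T+\lambda I\preceq(1+\epsilon)(K+\lambda I).
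\end{equation}
The thesis of~\cite{ACW17} is that the size of the preconditioner is governed by the \emph{statistical dimension} $s_\lambda=\tr K(K+\lambda I)^{-1}$. They prove this for the polynomial kernel with \textsc{TensorSketch}, while most of their experiments use~\eqref{eq:rff}.

Subsequent work cast doubt on the thesis for plain features. Put $N=n/\lambda$. Avron et al.~\cite{AKM17} showed that $O(N\ln s_\lambda)$ features give~\eqref{eq:spec}, and exhibited one-dimensional datasets that need $\Omega(N)$ features although $s_\lambda$ is polylogarithmic in $N$. Attention then moved to other feature maps. However, the bound $N$ does not depend on the data, and it exceeds $n$ at the values $\lambda\le0.01$ used in~\cite{ACW17}. The hard datasets also have radius at least of order $\ln N$, whereas a common practice is to choose a bandwidth comparable to the spread of the data. This leaves open how many plain features a given dataset needs.

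\subsection{Contributions}

Let $s^\star$ be the least $s$ for which~\eqref{eq:spec} holds with $\epsilon=1/2$ and probability at least $0.9$.

We locate $s^\star$ for every dataset (Theorem~\ref{thm:main}). Besides $s_\lambda$, a second parameter enters: the norm $\beta$ of a normalized commutator of $K$ with the coordinates of the data. It is the highest frequency that the data can resolve at regularization $\lambda$. Up to lower-order terms,
\[
\max\big\{\sqrt{2\ln s_\lambda},\ \beta\big\}\ \le\ \sqrt{2\ln s^\star}\ \le\ \sqrt{2\ln s_\lambda}+\beta ,
\]
and the theorem identifies the position within this interval. The key observation is that the logarithm of the leverage function is $\beta$-Lipschitz. Gaussian isoperimetry then controls its tail with no dependence on $d$.

Next we find the largest $\beta$ possible at each diameter (Theorem~\ref{thm:radius}). This gives the following results as $N\to\infty$, for data of diameter at most $2R$ (Corollary~\ref{cor:main}).
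\begin{center}
\begin{tabular}{llll}
\hline
radius & dimension & datasets & $s^\star$\\ \hline
$R^2=o(\ln N)$ & arbitrary & all & $(1+s_\lambda)\,N^{o(1)}$\\
$R^2=r\ln N$ & $o(\ln N)$ & worst case & $N^{\theta(r)+o(1)}$\\
fixed & fixed & worst case & $N^{(2+o(1))/\ln\ln N}$\\ \hline
\end{tabular}
\end{center}
Each entry is both an upper and a lower bound. The first establishes the thesis of~\cite{ACW17} for the algorithm that they ran. The second shows that the condition on $R$ cannot be relaxed, and the third that $N^{o(1)}$ cannot be replaced by a polylogarithmic factor.

Finally, \cite{ACW17} observed that a larger ridge parameter in the preconditioner often speeds up PCG, and left the analysis open. We identify a near-optimal value, and quantify its benefit for power-law spectra (Section~\ref{sec:shift}).

\subsection{Related Work}

The closest work is~\cite{AKM17}. The leverage function was introduced there and by Bach~\cite{Bach17}. Statistical analyses of plain features~\cite{RR17,LTOS21} bound it by its supremum, which in general gives $N$. Smaller feature counts in those papers require leverage-weighted sampling or additional hypotheses on the features. Mei, Misiakiewicz and Montanari~\cite{MMM22} obtain precise high-dimensional asymptotics for random features under hypercontractivity and spectral assumptions, which they verify on the sphere and the cube. We make no distributional assumption.

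Other methods achieve~\eqref{eq:spec} with $s_\lambda$ features up to polylogarithmic factors. They include Nystr\"om sampling~\cite{MM17}, modified Fourier features in one dimension~\cite{EMM20}, and recursive tensor sketches for data of bounded radius~\cite{AKK20}. We do not improve on these methods. Our subject is what the original feature map achieves. The scale $R^2\asymp\ln N$ also appears in polynomial approximation of the Gaussian kernel~\cite{AA22}. Our computation of $\theta$ adapts to band-limited functions the potential-theoretic method of Mhaskar and Saff for weighted polynomials~\cite{MS85}.

Shifts larger than $\lambda$ are used in Nystr\"om and recursive preconditioners~\cite{FTU23,DS25}. Jacot et al.~\cite{JSS20} show that regression with Gaussian random features behaves on average like KRR with a larger ridge. These results do not determine the best shift for~\eqref{eq:rff}.

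\section{Preliminaries}

\subsection{Basic Definitions and Notation}

We write $A=K+\lambda I$, $N=n/\lambda$, $L=\ln N$, and $\|c\|_A^2=c^*Ac$ for $c\in\CC^n$. The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n$. The letter $C$ denotes absolute constants, which may change from line to line. The standard normal tail $Q(t)=\Pr[g>t]$ satisfies
\begin{equation}\label{eq:mills}
\frac{e^{-t^2/2}}{3(1+t)}\le Q(t)\le\frac{e^{-t^2/2}}2\qquad(t\ge0).
\end{equation}

We always have $s_\lambda\le N$. If the diameter is at most $2R$ and $L\ge1$, then also
\begin{equation}\label{eq:degree}
s_\lambda\le1+\binom{d+q}{d}\quad\text{for some }q=O(R^2+L).
\end{equation}
To see this, translate $x_1$ to the origin and expand the factor $e^{x^\T x'}$ of the kernel in a power series. The terms of degree at most $q$ give a matrix of rank at most $\binom{d+q}d$. The remainder is positive semidefinite, with trace at most $n(4R^2)^q/q!\le\lambda$.

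\subsection{Random Fourier Features and the Leverage Function}

Let $z(w)=(e^{iw^\T x_j})_{j\le n}$ and $f_c(w)=\sum_jc_je^{iw^\T x_j}$. For $w\sim\mathcal N(0,I_d)$ we have $\E\, z(w)z(w)^*=K$, and hence
\[
\|c\|_A^2=\E|f_c(w)|^2+\lambda\|c\|^2 .
\]
The \emph{leverage function}, taken relative to the Gaussian measure, is
\[
\tau(w)=z(w)^*A^{-1}z(w)=\max_{c\neq0}\frac{|f_c(w)|^2}{\|c\|_A^2}.
\]
Its mean is $s_\lambda$. The columns of $\sqrt s\,Z$ are independent copies of $\phi=\sqrt2\re(e^{i\xi}z(w))$, and
\begin{equation}\label{eq:phase}
\phi^\T A^{-1}\phi=\tau(w)+\re\big(e^{2i\xi}z^\T A^{-1}z\big),\qquad |z^\T A^{-1}z|\le\tau(w).
\end{equation}
Given $w$, this quantity has mean $\tau(w)$, is at most $2\tau(w)$, and is at least $\tau(w)$ with probability at least $1/2$.

\subsection{Concentration Inequalities}

We use the following standard results. The first two can be found in~\cite{BLM13}.

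\emph{Gaussian isoperimetry.} If a closed set has Gaussian measure at least $1-Q(u)$, then its closed $v$-neighborhood has measure at least $1-Q(u+v)$.

\emph{Gaussian concentration.} If $\psi$ is $\beta$-Lipschitz, then $\E e^{\psi-\E\psi}\le e^{\beta^2/2}$ and $\Pr[\psi<\E\psi-\beta t]\le e^{-t^2/2}$.

\emph{Matrix Bernstein}~\cite[Theorem~7.7.1]{Tropp15}. Let $X_l$ be independent, centered, symmetric matrices with $\|X_l\|\le B$ and $\sum_l\E X_l^2\preceq V$. For $t\ge\|V\|^{1/2}+B/3$,
\[
\Pr\Big[\big\|\textstyle\sum_lX_l\big\|\ge t\Big]\le\dfrac{8\tr V}{\|V\|}\exp\Big(-\dfrac{t^2/2}{\|V\|+Bt/3}\Big).
\]

\section{Random Features Preconditioning}

\subsection{Algorithm}

We analyze the algorithm of~\cite{ACW17} without modification. It draws $Z$ as in~\eqref{eq:rff} and runs PCG on~\eqref{eq:krr} with the preconditioner
\[
P_\mu=ZZ^\T+\mu I,\qquad\mu\ge\lambda .
\]
Once $K$ and $Z$ are formed, and for $s\le n$, the Woodbury formula gives a setup cost of $O(ns^2)$ and a cost of $O(n^2)$ per iteration. Let
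\[
\kappa(\mu)=\lambda_{\max}(P_\mu^{-1}A)\,\lambda_{\max}(A^{-1}P_\mu)
\]
be the condition number. PCG reaches relative error $\eta$ in the $A$-norm within $\lceil\frac12\sqrt{\kappa(\mu)}\ln(2/\eta)\rceil$ iterations. If~\eqref{eq:spec} holds with $\epsilon=1/2$, then $\kappa(\lambda)\le3$.

\subsection{Analysis}

For a unit vector $e\in\R^d$, let $D_e$ be the diagonal matrix with entries $e^\T x_j$.

\begin{defn}
The \emph{resolved frequency} of the problem is
\[
\beta=\max_{\|e\|=1}\big\|A^{-1/2}(D_eK-KD_e)A^{-1/2}\big\|
=\max_{\|e\|=1}\ \max_{c\ne0}\frac{\E\big[(e^\T w)|f_c(w)|^2\big]}{\|c\|_A^2}.
\]
\end{defn}
The two expressions agree because $\E[(e^\T w)zz^*]=i(D_eK-KD_e)$, and because $e$ may be replaced by $-e$. Translating the data does not change $\beta$, and increasing $\lambda$ cannot increase it.

\begin{defn}
A number $u>0$ is \emph{admissible} if $u\ge\beta$ and $\Pr[\tau(w)>e^{u^2/2}]\le Q(u)$. The \emph{critical frequency} $\omega$ is the infimum of the admissible numbers.
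\end{defn}

\begin{thm}\label{thm:main}
The following hold for every dataset, every $\lambda>0$ and all $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] If $\sqrt{2\ln s}\ge\omega+C\sqrt{\ln\frac{2+\omega}{\epsilon\delta}}$, then~\eqref{eq:spec} holds with probability at least $1-\delta$.
\item[(b)] If~\eqref{eq:spec} holds with $\epsilon=1/2$ and probability at least $0.9$, then $\sqrt{2\ln s}\ge\omega-C\sqrt{\ln(2+\omega)}$.
\item[(c)] We have $e^{\omega^2/2}\ge\frac23s_\lambda$ and $\beta\le\omega\le\beta+\sqrt{2\ln\big(3(1+\beta)(1+s_\lambda)\big)}$.
\end{enumerate}
In particular, $\ln s^\star=(1+o(1))\,\omega^2/2$ as $\omega\to\infty$, uniformly over all problems.
\end{thm}

\begin{rem}
The theorem also applies when $ZZ^\T$ replaces $K$ in the regression itself. In fixed design, with signal $f\in\R^n$ and noise variance $\sigma^2$, the usual risk bound for KRR is $(\lambda f^\T A^{-1}f+\sigma^2s_\lambda)/n$~\cite{AKM17}. Under~\eqref{eq:spec} with $\epsilon=1/2$, the first term at most doubles. By concavity, the statistical dimension of $ZZ^\T$ has expectation at most $s_\lambda$. So the same number of features preserves this bound up to a constant factor, with constant probability.
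\end{rem}

The proof uses three lemmas and a proposition. The first lemma is the central observation.

\begin{lem}\label{lem:lip}
The function $\ln\tau$ is $\beta$-Lipschitz on $\R^d$. Consequently, if $\Pr[\tau>T]\le Q(u)$, then $\Pr[\tau>Te^{\beta v}]\le Q(u+v)$ for every $v\ge0$.
\end{lem}
\begin{proof}
The derivative of $z$ in the direction $e$ is $iD_ez$. Therefore
\[
\partial_e\tau=i\,z^*(A^{-1}D_e-D_eA^{-1})z=i\,z^*A^{-1}(D_eK-KD_e)A^{-1}z .
\]
This gives $|\partial_e\tau|\le\beta\|A^{-1/2}z\|^2=\beta\tau$. For the second claim, apply Gaussian isoperimetry to $\{\tau\le T\}$. On its $v$-neighborhood we have $\tau\le Te^{\beta v}$.
\end{proof}

Markov's inequality and~\eqref{eq:mills} show that the hypothesis holds with $u=\beta$ and $T=3(1+\beta)s_\lambda e^{\beta^2/2}$. Hence
\begin{equation}\label{eq:tail}
\Pr\big[\tau>3(1+\beta)\,s_\lambda\, e^{\beta^2/2+\beta v}\big]\le Q(\beta+v)\qquad(v\ge0).
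\end{equation}

\begin{lem}\label{lem:adm}
Let $u$ be admissible, and put $T_v=e^{u^2/2+uv}$ for $v\ge0$. Then
\[
\Pr[\tau>T_v]\le Q(u+v),\qquad \E[\tau\mathbf 1_{\tau>T_v}]\le Q(v).
\]
In particular, $u+v$ is admissible and $s_\lambda\le e^{u^2/2}+1/2$.
\end{lem}
\begin{proof}
The first bound follows from Lemma~\ref{lem:lip}, since $\beta\le u$. Let $Y=e^{ug-u^2/2}$ with $g$ standard normal. The first bound says that $\Pr[\tau>T]\le\Pr[Y>T]$ for all $T\ge T_0$. Integrating,
\[
\E[\tau\mathbf 1_{\tau>T_v}]\le\E[Y\mathbf 1_{g>u+v}]=Q(v).
\]
The last two claims follow from $T_v\le e^{(u+v)^2/2}$ and from the case $v=0$.
\end{proof}

The next lemma is a truncated form of the usual leverage sampling argument.

\begin{lem}\label{lem:sample}
Let $T>0$, $B=2T/s$ and $t\ge\sqrt B+B/3$. Then
\[
\big\|A^{-1/2}(ZZ^\T-K)A^{-1/2}\big\|\le t+\min\big\{1,\ \E[\tau\mathbf 1_{\tau>T}]\big\},
\]
except with probability at most $s\Pr[\tau>T]+8(1+s_\lambda)\exp\big(-\frac{t^2}{2B(1+t/3)}\big)$.
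\end{lem}
\begin{proof}
Let $H=A^{-1/2}KA^{-1/2}$, so that $H\preceq I$ and $\tr H=s_\lambda$. Put
\[
Y_l=s^{-1}A^{-1/2}\phi_l\phi_l^\T A^{-1/2}\,\mathbf 1_{\tau(w_l)\le T}.
\]
Except with probability $s\Pr[\tau>T]$, all the indicators equal $1$. The bias $H-\sum_l\E Y_l$ lies between $0$ and $H$, and its trace is $\E[\tau\mathbf 1_{\tau>T}]$.

By~\eqref{eq:phase}, $0\preceq Y_l\preceq BI$. So $X_l=Y_l-\E Y_l$ satisfies $\|X_l\|\le B$ and $\sum_l\E X_l^2\preceq BH$. Apply matrix Bernstein with $V=BH'$, where $H'$ is $H$ with its top eigenvalue raised to $1$.
\end{proof}

For the lower bound we show that the sample has to reach frequency about $\beta$.

\begin{prop}\label{prop:freq}
Suppose that $u=\sqrt{2\ln(10s)}<\beta$. With probability at least $0.8$,
\[
\lambda_{\max}(P_\lambda^{-1}A)\ge e^{(\beta-u)^2/4}/11 .
\]
If also $s_\lambda\le n/2$, then on the same event $\kappa(\mu)\ge e^{(\beta-u)^2/4}/22$ for all $\mu\ge\lambda$.
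\end{prop}
\begin{proof}
Take $e$ and $c$ attaining $\beta$, with $\|c\|_A=1$. Let $\nu$ be the measure on $\R$ given by $\nu(J)=\E[|f_c(w)|^2\mathbf 1_{e^\T w\in J}]$. Adding mass $\lambda\|c\|^2$ at the origin turns $\nu$ into a probability measure with mean $\beta$.

Put $\eta=(\beta-u)/2$ and $c'=\exp(i\eta D_e)c$. Then $\|c'\|=\|c\|$ and $f_{c'}(w)=f_c(w+\eta e)$. A change of variables and Jensen's inequality give
\begin{align*}
\|c'\|_A^2&=\int e^{\eta t-\eta^2/2}\,d\nu(t)+\lambda\|c\|^2\ \ge\ e^{\eta\beta-\eta^2/2},\\
\E\big[|f_{c'}(w)|^2\mathbf 1_{|e^\T w|\le u}\big]&\le\int_{t\le u+\eta}e^{\eta t-\eta^2/2}\,d\nu(t)\ \le\ e^{\eta u+\eta^2/2}=:M .
\end{align*}
Thus $\|c'\|_A^2\ge Me^{(\beta-u)^2/4}$, and $M\ge1$.

With probability at least $0.9$, all the samples satisfy $|e^\T w_l|\le u$. Also $\E_\xi|\phi^\T c'|^2=\frac12(|f_{c'}(w)|^2+|f_{c'}(-w)|^2)$. By Markov's inequality, $\|Z^\T c'\|^2\le10M$ with probability at least $0.8$. On this event, for $\mu\ge\lambda$,
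\[
c'^*P_\mu c'\le10M+\mu/\lambda\le11M\mu/\lambda .
\]
Taking $\mu=\lambda$ proves the first claim. If $s_\lambda\le n/2$ then $\lambda_n\le\lambda$, so $\lambda_{\max}(A^{-1}P_\mu)\ge\mu/(2\lambda)$. This proves the second claim.
\end{proof}

This proof does not use independence between columns. The proposition therefore also covers orthogonal random features and other couplings with the same marginals.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (c).} The lower bounds follow from the definition and from Lemma~\ref{lem:adm}. For the upper bound, choose $v$ with $e^{v^2/2}=3(1+\beta)(1+s_\lambda)$. The threshold in~\eqref{eq:tail} is then at most $e^{(\beta+v)^2/2}$, so $\beta+v$ is admissible.

\emph{Part (a).} The number $u=\omega+1$ is admissible. Define $v$ by $u+v=\sqrt{2\ln(s/\delta)}$. If $C$ is large enough, the hypothesis gives $v>0$ and
\begin{equation}\label{eq:v}
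e^{v^2/2}\ge\frac{20}{\epsilon^2\delta}\Big(\frac{u^2}2+\ln\frac{48}\delta\Big).
\end{equation}
Apply Lemma~\ref{lem:sample} with $t=\epsilon/2$ and $T=T_v=(s/\delta)e^{-v^2/2}$. Then $B=2e^{-v^2/2}/\delta$, and~\eqref{eq:v} implies $t\ge\sqrt B+B/3$. By Lemma~\ref{lem:adm},
\[
s\Pr[\tau>T]\le\delta/2,\qquad\E[\tau\mathbf 1_{\tau>T}]\le\epsilon/2,\qquad1+s_\lambda\le3e^{u^2/2}.
\]
The remaining failure probability is at most $24\exp(u^2/2-\epsilon^2/(10B))$, which is at most $\delta/2$ by~\eqref{eq:v}.

\emph{Part (b).} Define $u_1\ge0$ by $Q(u_1)=1/(2s)$. By~\eqref{eq:mills},
\[
s\le\tfrac32(1+u_1)e^{u_1^2/2},\qquad u_1\le\sqrt{2\ln s}\le u_1+1 .
\]
The left inequality in~\eqref{eq:spec} says that $\lambda_{\max}(P_\lambda^{-1}A)\le2$. Proposition~\ref{prop:freq} therefore forces
\[
\beta\le\sqrt{2\ln(10s)}+2\sqrt{\ln22}\le u_1+7 .
\]

The right inequality in~\eqref{eq:spec} implies $\phi_l^\T A^{-1}\phi_l\le3s/2$ for all $l$. Suppose that $\Pr[\tau>3s/2]>1/(2s)$. By~\eqref{eq:phase}, each column then violates this bound with probability at least $1/(4s)$. Some column violates it with probability at least $1-e^{-1/4}>0.1$, a contradiction. Hence $\Pr[\tau>3s/2]\le Q(u_1)$.

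Lemma~\ref{lem:lip} now gives, for all $v\ge0$,
\[
\Pr\big[\tau>3(1+u_1)\,e^{u_1^2/2+(u_1+7)v}\big]\le Q(u_1+v).
\]
For $v=C\sqrt{\ln(2+u_1)}$ the threshold is at most $e^{(u_1+v)^2/2}$, and $u_1+v\ge\beta$. So $\omega\le u_1+C\sqrt{\ln(2+u_1)}$. It follows that $u_1\ge\omega-C\sqrt{\ln(2+\omega)}$, which proves the claim.
\end{proof}

\section{Bounding the Resolved Frequency}

By Theorem~\ref{thm:main}, plain features are nearly optimal when $\beta$ is small. The definition of $\beta$ involves one direction at a time, so bounding it is a one-dimensional problem.

\subsection{A Moment Condition}

\begin{prop}\label{prop:moment}
Let $q\ge1$ be an integer. Suppose that for every unit vector $e$ there is an $m\in\R$ with
$\sum_j|e^\T x_j-m|^{2q+2}\le\lambda\,q!$. Then $\beta\le2\sqrt q$.
\end{prop}
\begin{proof}
Fix $e$ and $c$, translate so that $m=0$, and put $t_j=e^\T x_j$. Condition on the component of $w$ orthogonal to $e$. As a function of $g=e^\T w$, the function $f_c$ becomes
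\begin{equation}\label{eq:slice}
F(g)=\sum_j\tilde c_je^{it_jg},\qquad|\tilde c_j|=|c_j| .
\end{equation}
In the orthonormal Hermite basis, the $k$th coefficient of $e^{itg}$ is $e^{-t^2/2}(it)^k/\sqrt{k!}$. By Cauchy--Schwarz, the coefficients of $F$ satisfy $|F_k|^2\le\|c\|^2\sum_je^{-t_j^2}t_j^{2k}/k!$. Since $\sum_{k>q}k\,e^{-t^2}t^{2k}/k!\le t^{2q+2}/q!$,
\[
\E|F'|^2=\sum_kk|F_k|^2\le q\,\E|F|^2+\lambda\|c\|^2 .
\]
Gaussian integration by parts now gives
\[
\E[g|F|^2]=2\re\E[F'\overline F]\le2\sqrt q\,\big(\E|F|^2+\lambda\|c\|^2\big).
\]
Average over the remaining coordinates of $w$.
\end{proof}

The condition involves moments of one-dimensional projections. It can therefore be much weaker than a bound on the diameter when the data are spread over many directions.

\subsection{The Exact Dependence on the Diameter}

For $0<a<b$, let $W(t)=\sqrt{|a^2-t^2|\,|b^2-t^2|}$ and define
\begin{equation}\label{eq:rhoh}
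\rho=\frac1{2\pi}\int_{-a}^a\frac{t^2\,dt}{W(t)},\qquad
h=\frac{a^2}4+\frac1{2\pi}\int_a^b\!\int_{-a}^a\frac{t^2\,W(x)}{W(t)\,(x^2-t^2)}\,dt\,dx .
\end{equation}
These are homogeneous in $(a,b)$, of degrees one and two. The function $\theta$ is given parametrically, as $a/b$ ranges over $(0,1)$, by
\[
r=\frac{\rho^2}{2h},\qquad\theta(r)=\frac{a^2}{4h}.
\]

\begin{thm}\label{thm:radius}
These formulas define a function $\theta:(0,\infty)\to(0,1)$. It satisfies $\theta(r)\sim2/\ln(1/r)$ as $r\to0$, and $\theta(r)\to1$ as $r\to\infty$. Let $N$ be sufficiently large, let $1/L\le R\le L$, and put $\beta_0=\sqrt{2L\,\theta(R^2/L)}$.
\begin{enumerate}
\item[(a)] Every dataset of diameter at most $2R$, in any dimension, has $\beta\le\beta_0+C\sqrt{\ln L}$.
\item[(b)] The dataset of $n\ge L^3$ equally spaced points spanning $[-R,R]$ has $\beta\ge\beta_0-C\sqrt{\ln L}$.
\end{enumerate}
\end{thm}

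The proof is in the Appendix. We can now derive the table in the introduction.

\begin{cor}\label{cor:main}
Let $N\to\infty$, and consider datasets of diameter at most $2R$.
\begin{enumerate}
\item[(i)] If $R^2=o(L)$, then every such dataset has $s^\star=(1+s_\lambda)N^{o(1)}$, uniformly in $n$ and $d$.
\item[(ii)] If $R^2=rL$ with $r>0$ fixed and $d=o(L)$, then the largest value of $s^\star$ is $N^{\theta(r)+o(1)}$, although $s_\lambda\le N^{o(1)}$.
\item[(iii)] If $R>0$ and $d$ are fixed, then the largest value of $s^\star$ is $N^{(2+o(1))/\ln\ln N}$, although $s_\lambda\le L^{O(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
For (i), fix $\gamma>0$ and let $q=\lceil\gamma L\rceil$. Then $NR^{2q+2}/q!\le NR^2(eR^2/q)^q\to0$, so Proposition~\ref{prop:moment} applies. As $\gamma$ is arbitrary, $\beta=o(\sqrt L)$. Theorem~\ref{thm:main} gives $\sqrt{2\ln s^\star}=\sqrt{2\ln(1+s_\lambda)}+o(\sqrt L)$. Square this and use $s_\lambda\le N$.

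In (ii) and (iii) the bounds on $s_\lambda$ follow from~\eqref{eq:degree}. Theorem~\ref{thm:main} then gives $\sqrt{2\ln s^\star}=\beta+o(\sqrt L)$ in case (ii), and $\sqrt{2\ln s^\star}=\beta+O(\sqrt{\ln L})$ in case (iii). Now apply Theorem~\ref{thm:radius}. In case (iii) it gives $\beta_0^2/2\sim2L/\ln L$.
\end{proof}

\section{Setting the Ridge Parameter of the Preconditioner}\label{sec:shift}

We now allow $s$ to be too small for~\eqref{eq:spec}, and ask for the best $\mu$. Write $\Lambda(\mu)=\lambda_{\max}(P_\mu^{-1}A)$.

\begin{thm}\label{thm:shift}
Suppose that $s_\lambda\le n/2$, and let $\chi=C\ln(2+s_\lambda)\exp\big(C\beta(\beta+\sqrt{\ln 2s})\big)$. With probability at least $0.9$, simultaneously for all $\mu\ge\lambda$,
\begin{equation}\label{eq:shift}
\chi^{-1}\le\frac{\kappa(\mu)}{\Lambda(\mu)\,(\mu/\lambda+s_\lambda/s)}\le\chi .
\end{equation}
On this event, the choice
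\[
\mu^\star=\lambda\,(1+s_\lambda/s)
\]
satisfies $\kappa(\mu^\star)\le2\chi^2\inf_{\mu\ge\lambda}\kappa(\mu)$. If the diameter is $o(\sqrt L)$ and $s\le N^{O(1)}$, then $\chi=N^{o(1)}$.
\end{thm}
\begin{proof}
Inequality~\eqref{eq:shift} says that $\lambda_{\max}(A^{-1}P_\mu)$ is within a factor $\chi$ of $\mu/\lambda+s_\lambda/s$.

For the upper bound, let $T$ be the threshold in~\eqref{eq:tail} with $v=\sqrt{2\ln(100s)}$. Apply Lemma~\ref{lem:sample} with $t=C(1+B\ln(2+s_\lambda))$. With probability at least $0.98$ we get $\lambda_{\max}(A^{-1}P_\mu)\le\mu/\lambda+2+t$. Since $B=6(1+\beta)e^{\beta^2/2+\beta v}s_\lambda/s$ and $\mu\ge\lambda$, this is the required bound.

For the lower bound, $\lambda_n\le\lambda$ gives $\lambda_{\max}(A^{-1}P_\mu)\ge\mu/(2\lambda)$. We also have $\lambda_{\max}(A^{-1}P_\mu)\ge\phi_1^\T A^{-1}\phi_1/s$. By Lemma~\ref{lem:lip} and Gaussian concentration, $\E\ln\tau\ge\ln s_\lambda-\beta^2/2$, and
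\[
\tau(w_1)\ge s_\lambda e^{-\beta^2/2-3\beta}
\]
with probability at least $0.98$. By~\eqref{eq:phase}, $\phi_1^\T A^{-1}\phi_1\ge10^{-3}\tau(w_1)$ with probability at least $0.98$. This proves~\eqref{eq:shift}.

The function $\Lambda$ is nonincreasing, while $\mu\Lambda(\mu)=\lambda_{\max}\big((ZZ^\T/\mu+I)^{-1}A\big)$ is nondecreasing. Use the first fact for $\lambda\le\mu\le\mu^\star$ and the second for $\mu\ge\mu^\star$. In both cases
\[
\Lambda(\mu)\Big(\frac\mu\lambda+\frac{s_\lambda}s\Big)\ \ge\ \Lambda(\mu^\star)\frac{\mu^\star}\lambda\ \ge\ \frac12\Lambda(\mu^\star)\Big(\frac{\mu^\star}\lambda+\frac{s_\lambda}s\Big).
\]
Together with~\eqref{eq:shift}, this gives the claim about $\mu^\star$. The last statement follows from $\beta=o(\sqrt L)$.
\end{proof}

\begin{cor}\label{cor:power}
Suppose that the diameter is $o(\sqrt L)$, that $\lambda_j\asymp nj^{-\alpha}$ for a fixed $\alpha>1$, and that $N^{\Omega(1)}\le s\le s_\lambda\le n/2$. With probability at least $0.8$,
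\[
\kappa(\lambda)=(s_\lambda/s)^{\alpha+1}N^{o(1)},\qquad\kappa(\mu^\star)=(s_\lambda/s)^{\alpha}N^{o(1)} .
\]
Every preconditioner $YY^\T+\mu I$ with $Y\in\R^{n\times s}$ and $\mu>0$ has condition number $\Omega((s_\lambda/s)^\alpha)$.
\end{cor}
\begin{proof}
The hypotheses give $s_\lambda\asymp N^{1/\alpha}$, so $\lambda_{s+1}/\lambda\asymp(s_\lambda/s)^\alpha$. For any $Y$, the span of the top $s+1$ eigenvectors of $K$ contains a nonzero vector in the null space of $Y^\T$. So the first factor of the condition number is at least $\lambda_{s+1}/\mu$. The second factor is at least $\mu/(2\lambda)$. This proves the last claim, and also shows that $\Lambda(\mu)\ge\lambda_{s+1}/\mu$.

At a ridge $\nu\ge\lambda$, the statistical dimension is $O((n/\nu)^{1/\alpha})$ and the resolved frequency is $o(\sqrt L)$. By Theorem~\ref{thm:main}, there is a $\nu=\lambda_{s+1}N^{o(1)}$ with $\nu\ge\mu^\star$ such that $K+\nu I\preceq2P_\nu$ with probability at least $0.9$. For $\mu\le\nu$ we then have $A\preceq2P_\nu\preceq2(\nu/\mu)P_\mu$. Hence $\Lambda(\mu)=N^{o(1)}\lambda_{s+1}/\mu$ for $\lambda\le\mu\le\mu^\star$. Substitute this into~\eqref{eq:shift}.
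\end{proof}

\begin{rem}
In~\cite{ACW17}, taking $\mu=10\lambda$ at fixed $s$ lowered the iteration count on MNIST from $85$ to $37$. It raised the count on EPSILON, where the preconditioner was already good, from $12$ to $18$. Both effects agree qualitatively with the formula for $\mu^\star$, which calls for a larger ridge only when $s$ is below $s_\lambda$. We have not computed $s_\lambda$ for these datasets.
\end{rem}

\section{Conclusions}

For the Gaussian kernel, the number of plain Fourier features that a dataset needs is determined by its critical frequency. Up to lower-order terms, this exceeds the value dictated by the statistical dimension by at most the resolved frequency $\beta$. Below diameter $\sqrt{\ln(n/\lambda)}$, the resulting overhead is subpolynomial in every dimension. At that diameter it can be polynomial, with the exponent given by $\theta$.

The results have three main limitations. They are asymptotic, and $\theta(r)$ tends to zero slowly, so the worst-case overhead can be large at practical sizes. The lower bounds concern spectral approximation and condition numbers, and PCG may converge faster than these suggest. Finally, when $s_\lambda$ is polynomial in $N$ and $R^2\asymp\ln N$, Theorem~\ref{thm:main} still locates $s^\star$ for each dataset, but we have not evaluated the worst case in closed form.

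\begin{thebibliography}{99}\small
\bibitem{AA22} A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. \emph{CCC}, 2022.
\bibitem{AKK20} T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. \emph{SODA}, 2020.
\bibitem{ACW17} H. Avron, K. L. Clarkson and D. P. Woodruff. Faster kernel ridge regression using sketching and preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 38(4):1116--1138, 2017.
\bibitem{AKM17} H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. \emph{ICML}, 2017. arXiv:1804.09893.
\bibitem{Bach17} F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR}, 18, 2017.
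\bibitem{BLM13} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{COCF16} K. Cutajar, M. Osborne, J. Cunningham and M. Filippone. Preconditioning kernel matrices. \emph{ICML}, 2016.
\bibitem{DS25} M. Derezi\'nski and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
\bibitem{EMM20} T. Erd\'elyi, C. Musco and C. Musco. Fourier sparse leverage scores and approximate kernel learning. \emph{NeurIPS}, 2020.
\bibitem{FTU23} Z. Frangella, J. A. Tropp and M. Udell. Randomized Nystr\"om preconditioning. \emph{SIAM J. Matrix Anal. Appl.}, 44(2), 2023.
\bibitem{Hor83} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, 1983.
\bibitem{JSS20} A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler and F. Gabriel. Implicit regularization of random feature models. \emph{ICML}, 2020.
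\bibitem{LTOS21} Z. Li, J.-F. Ton, D. Oglic and D. Sejdinovic. Towards a unified analysis of random Fourier features. \emph{JMLR}, 22, 2021.
\bibitem{MMM22} S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration. \emph{Appl. Comput. Harmon. Anal.}, 59, 2022.
\bibitem{MS85} H. N. Mhaskar and E. B. Saff. Where does the sup norm of a weighted polynomial live? \emph{Constr. Approx.}, 1, 1985.
\bibitem{MM17} C. Musco and C. Musco. Recursive sampling for the Nystr\"om method. \emph{NeurIPS}, 2017.
\bibitem{RR07} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
\bibitem{RR17} A. Rudi and L. Rosasco. Generalization properties of learning with random features. \emph{NeurIPS}, 2017.
\bibitem{Tropp15} J. A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
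\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:radius}}

After normalization, the function $F$ in~\eqref{eq:slice} has exponential type $R$, is bounded by $\sqrt N$ on $\R$, and has Gaussian norm at most one. We first construct the envelope of $\ln|F|$ under these constraints.

\begin{lem}\label{lem:U}
For $0<a<b$, with $\rho$ and $h$ as in~\eqref{eq:rhoh}, there is a continuous subharmonic function $U$ on $\CC$ with the following properties.
\begin{enumerate}
\item[(1)] $U$ is harmonic outside $E=[-a,a]\cup\{x\in\R:|x|\ge b\}$, and $U(z)-\rho|\im z|$ is bounded.
\item[(2)] $U(x)=x^2/4$ on $[-a,a]$, and $U(x)=h$ for real $x$ with $|x|\ge b$.
\item[(3)] For real $x$, we have $0\le U(x)\le h$ and $U(x)\le\big(x^2-(|x|-a)_+^2\big)/4$.
\item[(4)] If $\rho\le L$, $h\le L/2$ and $L$ is large, then $|U(z)-U(z')|\le1$ whenever $|z-z'|\le2L^{-3}$.
\end{enumerate}
\end{lem}
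\begin{proof}
On the upper half-plane, let $S(z)=\sqrt{z^2-a^2}\sqrt{b^2-z^2}$, with both factors positive on $(a,b)$. Put $p(z)=z/\sqrt{b^2-z^2}$ and
\[
G(z)=\frac{S(z)}{2\pi}\int_{-a}^a\frac{t^2\,dt}{W(t)(z^2-t^2)}
=\frac z2-\frac{S(z)}{2\pi}\int_{-a}^a\frac{p(z)-p(t)}{z-t}\frac{dt}{\sqrt{a^2-t^2}} .
\]
The two forms agree because $t^2/(z^2-t^2)$ is the even part of $t/(z-t)$ as a function of $t$, and because
\[
\int_{-a}^a\frac{dt}{(z-t)\sqrt{a^2-t^2}}=\frac\pi{\sqrt{z^2-a^2}} .
\]
Together they show that $G$ is continuous up to the real axis. Moreover $G(-\bar z)=-\overline{G(z)}$, and $G(z)=-i\rho+O(|z|^{-2})$ at infinity. The boundary values are as follows.
\begin{itemize}
\item On $(-a,a)$ we have $S=iW$, and $p$ is increasing. The second form gives $\re G(x)=x/2$ and $\im G\le0$.
\item On $(b,\infty)$ we have $S=-iW$. The first form gives $\re G=0$ and $\im G\le0$.
\item On $(a,b)$ the function $G$ is real. Using $b^2-x^2\le b^2-t^2$ in the first form,
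\begin{equation}\label{eq:gap}
0<G(x)\le\frac{x-\sqrt{x^2-a^2}}2\le\frac a2 .
\end{equation}
\end{itemize}

Let $U(z)=\re\int_0^zG$ on the upper half-plane, and extend it by $U(\bar z)=U(z)$. Its distributional Laplacian is the measure $-2\im G(x)\,dx$ on the real axis. This measure is nonnegative and supported on $E$. So $U$ is subharmonic, and (1) and (2) follow. For $x>a$ we have $0\le U'(x)\le a/2$, so $x/2-U'(x)\ge(x-a)/2$. This gives (3).

By (1), $U(x+iy)-\rho|y|$ is the Poisson integral of $U|_\R$. That is, it equals $\E\,U(x+|y|\zeta)$ for a standard Cauchy variable $\zeta$. On the real line,
\[
|U(x)-U(x')|\le\min\{a|x-x'|,h\}\le\sqrt{ah|x-x'|}.
\]
Since $\E|\zeta|^{1/2}<\infty$, we get $|U(z)-U(z')|\le\rho|z-z'|+C\sqrt{ah|z-z'|}$ on $\CC$. Now (4) follows from $a\le2\sqrt h$.
\end{proof}

We also need the one-variable case of an extension theorem of H\"ormander~\cite[Theorem~15.1.3]{Hor83}.

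\begin{lem}\label{lem:hor}
Let $\varphi$ be subharmonic on $\CC$, with $|\varphi(\zeta)-\varphi(\zeta')|\le2$ whenever $|\zeta-\zeta'|\le1$. Then there is an entire function $H$ with $H(0)=e^{\varphi(0)/2}$ and
$\int_\CC|H(\zeta)|^2e^{-\varphi(\zeta)}(1+|\zeta|^2)^{-3}\,d^2\zeta\le C$.
\end{lem}

By the mean value inequality on unit discs, this function satisfies $|H(\zeta)|\le C(1+|\zeta|)^3e^{\varphi(\zeta)/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
\emph{The parametrization.} By~\eqref{eq:rhoh} and Lemma~\ref{lem:U}, $a^2/4<h\le b^2/4$. As $a/b\to1$ we have $\rho/b\to\infty$, so $r\to\infty$ and $a^2/(4h)\to1$.

As $a/b\to0$ we have $\sqrt{b^2-t^2}\sim b$ uniformly on $[-a,a]$. Hence $\rho\sim a^2/(4b)$, and uniformly on $(a,b)$,
\[
G(x)\sim\tfrac12\big(x-\sqrt{x^2-a^2}\big)\sqrt{1-x^2/b^2}.
\]
Integrating gives $h\sim\frac{a^2}4\ln(b/a)$. Therefore $r\sim(a/b)^2/(8\ln(b/a))$ and $a^2/(4h)\sim2/\ln(1/r)$.

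By continuity every $r>0$ occurs. By homogeneity we can then choose $a<b$ with $\rho=R$ and $h=L/2$. We prove (a) and (b), with $a$ in place of $\beta_0$, for any such choice. Letting $N\to\infty$ at fixed $r$ then shows that $a^2/(4h)$ depends only on $r$. So $\theta$ is well defined, it has the stated asymptotics, and $a=\beta_0\le\sqrt{2L}$.

\emph{Part (a).} Fix $e$ and $c$, and translate so that $|e^\T x_j|\le R$ for all $j$. As in Proposition~\ref{prop:moment}, it suffices to treat the function $F$ in~\eqref{eq:slice}. Normalize it by $\E|F(g)|^2+\lambda\|c\|^2=1$. We must show that $\E[g|F|^2]\le a+C\sqrt{\ln L}$.

Since $\|c\|_1^2\le n\|c\|^2\le N$, we have $|F(z)|\le e^{h+R|\im z|}$. Let
\[
M=\max\Big\{1,\ \sup_{x\in\R}|F(x)|e^{-x^2/4}\Big\}.
\]
The function $\ln|F|-U$ is subharmonic and bounded above on $\CC\setminus E$. By (2) it is at most $\ln M$ on $E$. The Phragm\'en--Lindel\"of form of the maximum principle gives
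\begin{equation}\label{eq:env}
|F(z)|\le Me^{U(z)}\qquad(z\in\CC).
\end{equation}

We claim that $M^2\le CL^3$. If $M>1$, the supremum is attained at some $x_0$ with $|x_0|\le\sqrt{2L}$. By~\eqref{eq:env}, (3), (4) and Cauchy's estimate, $|F'|\le CL^3Me^{x_0^2/4}$ within distance $L^{-3}$ of $x_0$. So $|F|\ge\frac12Me^{x_0^2/4}$ on an interval of length $L^{-3}/C$ around $x_0$. The Gaussian density varies by a bounded factor on this interval, so $\E|F|^2\le1$ proves the claim.

By~\eqref{eq:env} and (3),
\[
|F(x)|^2e^{-x^2/2}\le CL^3e^{-(|x|-a)_+^2/2}\qquad(x\in\R).
\]
Thus the region $g>a+C\sqrt{\ln L}$ contributes at most $1$ to $\E[g|F|^2]$. The rest contributes at most $a+C\sqrt{\ln L}$.

\emph{Part (b).} Multiply $(a,b)$ by $1-1/L$, and let $U$ be the function of Lemma~\ref{lem:U} for the new pair. Its parameters are $a'\ge a-1$, $\rho'=R-R/L$ and $h'\le L/2$. We construct a vector $c$ showing that $\tau(a')$ is large.

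Apply Lemma~\ref{lem:hor} to $\varphi(\zeta)=2U(a'+L^{-3}\zeta)$. Put $m=\lceil L\rceil+6$, $\gamma=R/(Lm)$ and
\[
F(z)=H\big(L^3(z-a')\big)\left(\frac{\sin\gamma(z-a')}{\gamma(z-a')}\right)^m .
\]
Then $F$ is entire of exponential type at most $R$, and $F(a')=e^{a'^2/4}$. Since $L^{-3}/2\le\gamma\le1$,
\begin{equation}\label{eq:F}
|F(x)|\le L^Ce^{U(x)}\min\big\{1,\ (\gamma|x-a'|)^{-L-3}\big\}\qquad(x\in\R).
\end{equation}
By the Paley--Wiener theorem, $F(w)=\int\psi(x)e^{iwx}dx$ for a continuous $\psi$ supported on $[-R,R]$. It satisfies $|\psi|\le\|F\|_{L^1}\le L^C\sqrt N$.

Let $\Delta=2R/(n-1)$ be the spacing of the data, and put $c_j=\Delta\psi(x_j)$. Then
\[
\|c\|_1\le L^C\sqrt N,\qquad\lambda\|c\|^2\le\lambda n\Delta^2L^CN\le L^C .
\]
Let $\Pi=2\pi/\Delta$. The Poisson summation formula gives $f_c(w)=\sum_{k\in\mathbb Z}\sigma_kF(w+k\Pi)$, with $|\sigma_k|=1$ and $\sigma_0=1$.

Since $n\ge L^3$, we have $\gamma\Pi\ge L$ and $\Pi\ge2L^2$. For $|w-a'|\le\Pi/2$, the bound~\eqref{eq:F} shows that the terms with $k\ne0$ sum to at most $L^C\sqrt N(L/2)^{-L}=o(1)$ in absolute value. The remaining values of $w$ have Gaussian measure at most $e^{-L^2}$, and there $|f_c|\le\|c\|_1$. Combining this with~\eqref{eq:F} and (3),
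\[
\E|f_c(w)|^2\le L^C,\qquad|f_c(a')|\ge\tfrac12e^{a'^2/4}.
\]
Hence $\tau(a')\ge L^{-C}e^{a'^2/2}$.

If $\beta\ge a'$ we are done. Otherwise Lemma~\ref{lem:lip} gives
\[
s_\lambda=\E\tau\ \ge\ \tau(a')\,\E\big[e^{-\beta(a'-w)}\mathbf 1_{w\le a'}\big]\ \ge\ \tfrac12\tau(a')\,e^{-\beta a'+\beta^2/2}\ \ge\ L^{-C}e^{(a'-\beta)^2/2}.
\]
By~\eqref{eq:degree} with $d=1$, we have $s_\lambda=O(L^2)$. Therefore $a'-\beta\le C\sqrt{\ln L}$.
\end{proof}

\end{document}
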